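# A Short Proof for Minimum Robust Multi-Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Robust Multi-Submodular Cover (MinRF) asks for a smallest subset of $n$ elements on which $m$ monotone submodular functions meet their thresholds after any $r$ elements are removed. Nguyen and Thai showed that a $1-\alpha$ fraction of every threshold can be guaranteed with size ratio $O(r\ln(m/\alpha)+r^2\ln n)$, while enumerating only removals inside the chosen set. We give a short, self-contained proof of this theorem, with the better ratio $O(\ln(m/\alpha)+r\ln n)$. A counting identity replaces their $r$ rounds of repair, and one inequality then gives both robustness and size. We also recover the size bound for their original algorithm.

## 1 Introduction

Submodular cover is the task of reaching a prescribed value of a monotone submodular function with as few elements as possible (Wolsey 1982). Nguyen and Thai (2021) added two requirements to it. Several functions must be served together, for instance one for each group in a population, and the solution must survive the loss of some of its elements.

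**Definition 1 (MinRF).** The input consists of an $n$-element set $V$, monotone submodular functions $f_1,\dots,f_m:2^V\to\mathbb R_{\ge0}$ given by value oracles, thresholds $T_1,\dots,T_m\ge0$, and an integer $r$. A set $S\subseteq V$ is *$(r,\alpha)$-robust* if
$$f_i(S\setminus X)\ge(1-\alpha)T_i\qquad\text{for all } i\in[m]\text{ and all }X\subseteq V\text{ with }|X|\le r.$$
The goal is to find a smallest $(r,0)$-robust set. If one exists, we call the instance *feasible* and write $k$ for its size.

The main result of Nguyen and Thai (their Theorem 7) concerns an algorithm AlgR for general $r\ge1$ and $\alpha\in(0,1]$. It finds an $(r,\alpha)$-robust set of size
$$k\cdot O\big(r\ln(m/\alpha)+r^2\ln n\big).\tag{1}$$

One could instead write down a constraint for each of the $\binom nr$ possible removals and cover them all at once. Nguyen and Thai mention this approach and reject it because of the enumeration. AlgR looks only at removals inside its current solution. Newly added elements create new removals, so AlgR needs up to $r$ rounds of repair.

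**Contribution.** We observe that the rounds are unnecessary. Two removals that meet the current solution in the same subset have the same effect, and a binomial coefficient counts the removals of each kind. The total deficit over *all* removals can therefore be computed exactly from subsets of the current solution. Running a standard halving scheme on this deficit proves (1) with a factor $r$ to spare, deterministically, and with a query bound of the same form (Theorem 1).

The whole argument consists of Lemma 1, the proof of Theorem 1, and identity (3). It dispenses with the following parts of the original proof:

- the sequence of auxiliary instances, and the pigeonhole argument that $r$ repairs suffice;
- the lemma comparing the optima of different instances;
- the recurrence analysis of a cover subroutine started from a nonempty set, and the separate lemma bounding its number of threshold scans;
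- the count of constraints across rounds, and the AM–GM step.

Since (1) was stated for a particular algorithm, we also derive it for AlgR itself (Theorem 2). Theorem 1 does not depend on that part.

## 2 Preliminaries

### 2.1 Related Work

Merging submodular constraints by truncating and adding them goes back to Krause et al. (2008). Adjiashvili, Stiller, and Zenklusen (2015) sum over an explicit list of failure sets to approximate robust matroid bases. Bentert et al. (2025) point out that listing all sets of a given size captures fault tolerance.

This explicit reduction, followed by the greedy algorithm, is the closest earlier argument, and it already yields the ratio $O(\ln(m/\alpha)+r\ln n)$. However, it sums over $\binom nr$ removals for each marginal gain, which is the cost AlgR was designed to avoid. We know of no later proof of the Nguyen–Thai theorem that also avoids this cost.

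Geometrically decreasing thresholds appear in Cormode, Karloff, and Wirth (2010) and Badanidiyuru and Vondrák (2014). Mirzasoleiman, Zadimoghaddam, and Karbasi (2016) use them for submodular cover. Our count of the elements accepted in one pass is the one that Chakrabarti and Wirth (2016, Lemmas 2.2 and 2.3) use for set cover. Lemma 1 is the classical inequality of Nemhauser, Wolsey, and Fisher (1978). Counting an adversary's remaining choices with binomial weights is familiar from coding with feedback (Berlekamp 1964) and online prediction (Cesa-Bianchi et al. 1996).

None of these tools is new. Our contribution is to combine them so that the repair rounds disappear. Everything we use is proved below.

### 2.2 Definitions & Key Lemma

Discard the constraints with $T_i=0$, and replace each remaining $f_i$ by $\min(f_i/T_i,1)$. The functions stay monotone submodular, take values in $[0,1]$, and have threshold $1$. Write $\Delta_ef(A)=f(A\cup\{e\})-f(A)$.

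We assume that $\emptyset$ is not already $(r,\alpha)$-robust, which takes one query per function to check. We also assume $1\le r<n$, since for $r\ge n$ every element can be removed.

For a family $F$ of pairs $(i,X)$ with $i\in[m]$ and $|X|\le r$, define the *deficit* of a set and the *gain* of an element by
$$D_F(S)=\sum_{(i,X)\in F}\big(1-f_i(S\setminus X)\big),\qquad g_F(e\mid S)=D_F(S)-D_F(S\cup\{e\}).$$
A pair $(i,X)$ contributes $0$ to the gain if $e\in X$, and $\Delta_ef_i(S\setminus X)$ otherwise. Hence gains are nonnegative, vanish for $e\in S$, and do not increase as $S$ grows.

**Lemma 1.** *In a feasible instance, every $F$ and $S$ satisfy $D_F(S)\le k\cdot\max_{e\in V}g_F(e\mid S)$.*

*Proof.* Add the $k$ elements of an optimal solution to $S$ one at a time. This brings the deficit to $0$, and each element lowers it by at most its gain at $S$. ∎

We omit the subscript when $F$ consists of all pairs with $|X|=r$. There are $M=m\binom nr$ such pairs, so $0\le D(S)\le M$. We also write $\binom s{\le r}=\sum_{j=0}^r\binom sj$.

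## 3 Algorithms for General $r$

### 3.1 Algorithm without repair rounds (Halve)

Halve scans the ground set repeatedly and accepts every element whose gain reaches the current threshold. The threshold is halved after each pass.

> **Algorithm 1: Halve**
>
> **Input:** $V$, $\{f_i\}_{i\in[m]}$, $r$, $\alpha$
>
> 1. $S\leftarrow\emptyset$; $L\leftarrow\lceil\log_2(nM/\alpha)\rceil$
> 2. **for** $j=1,\dots,L$ **do**
> 3. &emsp;**for** each $e\in V\setminus S$ in turn **do**
> 4. &emsp;&emsp;**if** $g(e\mid S)\ge M/2^j$ **then** $S\leftarrow S\cup\{e\}$
>
> **Return** $S$

**Theorem 1.** *On a feasible instance, Halve returns an $(r,\alpha)$-robust set $S$ with*
$$|S|\le 2kL=k\cdot O\big(\ln(m/\alpha)+r\ln n\big).$$

*Proof.* Let $S_j$ be the set after pass $j$, with $S_0=\emptyset$. Every gain at $S_j$ is at most $M/2^j$. For $j=0$ this holds because $D\le M$. For $j\ge1$, each element outside $S_j$ was rejected in pass $j$, and its gain has not increased since. Lemma 1 gives
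$$D(S_j)\le kM/2^j.\tag{2}$$

*Size.* Each element accepted in pass $j+1$ lowers $D$ by at least $M/2^{j+1}$. By (2), that pass accepts at most $2k$ elements. Hence $|S|\le2kL$, and the asymptotic form follows from $M\le mn^r$.

*Robustness.* Since $k\le n$, (2) gives $D(S_L)\le\alpha$. The terms of $D$ are nonnegative, so $f_i(S_L\setminus X)\ge1-\alpha$ for every $i$ and every $X$ of size $r$. Smaller removals follow by monotonicity. ∎

**Query Complexity.** Fix $S$ and $e\notin S$. An $r$-set $X$ contributes to $g(e\mid S)$ only if $e\notin X$, and its contribution then depends only on $Y=X\cap S$. Given $Y$, the other $r-|Y|$ elements of $X$ are chosen freely from $V\setminus(S\cup\{e\})$. Therefore
$$g(e\mid S)=\sum_{Y\subseteq S,\ |Y|\le r}\binom{n-|S|-1}{r-|Y|}\sum_{i\in[m]}\Delta_ef_i(S\setminus Y),\tag{3}$$
where $\binom ab=0$ for $b>a$. Halve evaluates line 4 by (3). It does so at most $nL$ times, always at a subset of its output $S$. Each $f_i$ is thus queried at most
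$$2nL\binom{|S|}{\le r}=O\left(n\binom{|S|}{\le r}\Big(\ln\frac m\alpha+r\ln n\Big)\right)\tag{4}$$
times. The number of arithmetic operations is polynomial for fixed $r$.

For comparison, the best query bound given for AlgR is $O\big(n\binom{|S'|}{r}(r\ln\frac m\alpha+r^2\ln n)\big)$, where $S'$ is its solution before the last round and its threshold parameter is fixed. Since $\binom s{\le r}\le(r+1)\binom sr$ for $s\ge2r$, bound (4) has the same form. Each bound refers to its own algorithm's set, so this is not an instance-by-instance comparison. For fixed $r$, both are $nk^r$ up to logarithmic factors.

**Infeasible Instances.** Bound (4) holds on every input, and a further $\binom{|S|}{\le r}$ queries per function test whether the output is $(r,\alpha)$-robust. If it is not, Theorem 1 certifies that no $(r,0)$-robust set exists. If an $(r,\alpha)$-robust set is still wanted, it suffices to test $V$, which by monotonicity is $(r,\alpha)$-robust whenever any set is.

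### 3.2 The original algorithm (AlgR)

To bound the size of AlgR's output, we need only the following description. Starting from $\emptyset$, AlgR enlarges its set $S$ by $r+1$ calls to a subroutine. Each call receives a family $F$ of at most $M$ pairs: the pairs $(i,\emptyset)$ in the first call, and certain pairs with $|X|=r$ afterwards. The call inserts elements until $f_i(S\setminus X)\ge1-\alpha$ for all $(i,X)\in F$. Nguyen and Thai allow three subroutines.

- **Greedy** inserts an element of largest gain $g_F$.
- **ThresGr** scans $V$ repeatedly and inserts each element whose gain reaches a threshold. The threshold starts at the largest gain and is multiplied by $1-\gamma$ after each scan, for a fixed $\gamma\in(0,1)$.
- **RandGr** draws a uniformly random half $H$ of $F$ (we round up) and inserts an element of largest gain $g_H$. It then deletes the satisfied pairs from $F$.

**Theorem 2 (Nguyen and Thai 2021, Theorem 7).** *On a feasible instance, the size of AlgR's output is bounded by (1). This holds always with Greedy or ThresGr, and with probability at least $1-1/n$ with RandGr.*

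*Proof.* Let $\delta$ be $1$, $1-\gamma$, or $1/2$ for the three subroutines, respectively. Each insertion lowers $D_F(S)$ by at least $\delta D_F(S)/k$ in conditional expectation:

- For Greedy, this is Lemma 1.
- For ThresGr, no gain exceeds the previous scan's threshold (or the initial threshold, during the first scan). The inserted element thus has at least $1-\gamma$ times the largest gain, and Lemma 1 applies.
- For RandGr, Lemma 1 applied to $H$ gives $g_F(e\mid S)\ge g_H(e\mid S)\ge D_H(S)/k$, and $\mathbb E\,D_H(S)\ge D_F(S)/2$. Deleting pairs cannot raise the deficit.

Fix a call. Let $Z_t$ be its deficit after $t$ insertions if it is still running, and $0$ otherwise. Then $\mathbb E Z_t\le M\exp(-\delta t/k)$, whereas a running call has $Z_t>\alpha$. Take $t=\lceil(k/\delta)\ln(n^2M/\alpha)\rceil$. By Markov's inequality, the call exceeds $t$ insertions with probability at most $1/n^2$. For the two deterministic subroutines, this probability must therefore be $0$.

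A union bound over the $r+1\le n$ calls gives $|S|\le(r+1)t$ with the stated probability. Since $M\le mn^r$, this is (1). ∎

## 4 Conclusion

The repair rounds in the original treatment of MinRF serve to avoid listing all removals. Identity (3) achieves the same by counting them. The problem then becomes a single cover problem, in which inequality (2) gives both robustness and size, and the ratio improves by a factor $r$.
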